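# Loss of Stable Exploitation between Reactive Learners Who Tell Odd Rounds from Even

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unequal relationships can persist between individuals of equal ability. Fujimoto and Kaneko found this in the iterated prisoner's dilemma, where two players who learn reactive strategies by the same replicator rule can settle at a stable fixed point with unequal payoffs. Their players treat all rounds alike. Here both players may also refer to the present and previous values of a public signal, a finite irreducible Markov chain that does not affect payoffs. We prove that exactly one such signal rules out stable exploitative fixed points in every prisoner's dilemma: the parity of the round. With it, stable play is mutual cooperation, mutual defection, or turn-taking. Counting rounds modulo four suffices only on one side of a sharp payoff threshold. We also show that counting modulo $k$ admits stable exploitation with randomized actions, in some prisoner's dilemma, if and only if $k$ is odd. Stability means that nearby trajectories stay nearby and converge. We make no claim about trajectories that never settle.

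## 1. Introduction

People who meet repeatedly share more than their history. They know the day of the week, and they see the same weather. Such facts may have no bearing on what is at stake, yet duties and privileges are often attached to them. We ask whether shared information of this kind can decide if an unequal relationship lasts.

The iterated prisoner's dilemma (PD) makes the question precise. Press and Dyson [1] showed that a player with a fixed strategy can extort a learner. Fujimoto and Kaneko [2] showed that no difference in ability is needed. Their players use reactive strategies [3], which respond to the other's last action, and learn by the same rule. In a submodular PD they find a continuum of stable states with unequal payoffs. When players also recall their own last action, exploitation survives as an oscillation [4]. In both studies, all available information concerns past actions.

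Earlier work on other information points in two directions. Public randomization is a standard way to support unequal payoffs in repeated games [5]. On the other hand, conditioning on roles or signals tends to destabilize mixed equilibria [6–8]. A dynamical source of such instability is conservation of volume, known for two-population replicator equations [9] and recently proved for learners who observe the full state of a stochastic game [10]. These theorems do not cover reactive players, who ignore part of the state. Indeed, the mixed states of [2] are stable.

In this study, we add an arbitrary finite Markov signal to the model of [2] and determine which signals exclude stable exploitative fixed points in every PD. The answer is a single signal, the parity of the round. We then show that, among clocks, the randomized exploitation of [2] can occur exactly for odd periods.

## 2. Model

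### 2.1 Repeated game with a public signal

The payoffs satisfy $T>R>P>S$ and $2R>T+S$. Put $\kappa=T-R-P+S$. The PD is *submodular* if $\kappa>0$. We write $\bar x=1-x$.

If the players cooperate independently with probabilities $x$ and $y$, player 1 receives
$$U(x,y)=P+(T-P)y-(P-S)x-\kappa xy .$$
The cost of cooperating and the benefit of receiving cooperation are
$$c(y)=-\partial_xU=y(T-R)+\bar y(P-S),\qquad B(x)=\partial_yU=x(R-S)+\bar x(T-P).$$
Both are positive, and $B(z)+c(z)=T-S$.

A *signal* is a stationary irreducible Markov chain $(s_t)$ on a finite set, unaffected by play. In round $t$ each player knows the transition $e_t=(s_{t-1},s_t)$ and the other's last action. For each possible transition $e$, player 1 cooperates with probability $x_C^e$ after the other's C, and $x_D^e$ after D. Player 2 uses $y_C^e$ and $y_D^e$.

The deterministic cycle on $k$ states is the *clock of period $k$*. The case $k=1$ is the model of [2], and $k=2$ is the *parity signal*.

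We consider all strategy pairs, including boundary ones, at which the chain of signals and actions has a unique stationary distribution. On this relatively open set, the stationary payoffs $u$ and $v$ are smooth. A pair is *exploitative* if $u\ne v$. Since $U(x,y)-U(y,x)=(T-S)(y-x)$, this means that one player cooperates more often than the other.

### 2.2 Learning dynamics and stability

Every probability follows the rule of [2]:
$$\dot x_A^e=x_A^e\,\bar x_A^e\,\frac{\partial u}{\partial x_A^e},\qquad \dot y_A^e=y_A^e\,\bar y_A^e\,\frac{\partial v}{\partial y_A^e}\qquad(A=C,D).$$
A fixed point is *Lyapunov stable* if trajectories that start close enough remain as close as desired. It is *stable* if, in addition, all trajectories that start close enough converge. This notion, also called semistability [11], allows a continuum of fixed points. It includes the linearly stable states of [2].

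### 2.3 Interpretation by chains of responses

Define the slopes $a_t=x_C^{e_t}-x_D^{e_t}$ and $b_t=y_C^{e_t}-y_D^{e_t}$. Given the signal, the cooperation probabilities obey
$$x_t=x_D^{e_t}+a_ty_{t-1},\qquad y_t=y_D^{e_t}+b_tx_{t-1}.\tag{1}$$
Play therefore consists of two independent chains, $x_0\to y_1\to x_2\to\cdots$ and $y_0\to x_1\to y_2\to\cdots$. This is the factorization used in the Supporting Information of [2].

The value $W_t$ to player 1 of cooperating in round $t$ satisfies
$$W_t=F_t+b_{t+1}a_{t+2}W_{t+2},\qquad F_t=b_{t+1}B(x_{t+1})-c(y_t),\tag{2}$$
and the gradients are
$$\frac{\partial u}{\partial x_C^e}=\mathbb E[\mathbf 1_{e_t=e}\,y_{t-1}W_t],\qquad \frac{\partial u}{\partial x_D^e}=\mathbb E[\mathbf 1_{e_t=e}\,\bar y_{t-1}W_t].\tag{3}$$

For a clock, call a pair (phase, player) a *position*. Let $i+1$ be the other player's position in the next phase, and $i'$ the other player's position in the same phase. The map $i\mapsto i+1$ divides the positions into *rings*.

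- For even $k$ there are two rings of length $n=k$, and $i'$ lies on the other ring.
- For odd $k$ there is one ring of length $n=2k$, and $i'=i+k$.

Let $(p_i,q_i)$ be the responses to C and D at position $i$. Let $a_i=p_i-q_i$, and let $z_i=q_i+a_iz_{i-1}$ be the cooperation probability. After rescaling time,
$$\dot p_i=p_i\bar p_i\,z_{i-1}W_i,\qquad \dot q_i=q_i\bar q_i\,\bar z_{i-1}W_i.\tag{4}$$
With $\Delta=1-\prod a_j$, the product taken over the ring of $i$, Eq. (2) becomes
$$\Delta W_i=\sum_{l=0}^{n/2-1}a_{i+1}\cdots a_{i+2l}\,F_{i+2l},\qquad F_i=a_{i+1}B(z_{i'+1})-c(z_{i'}).\tag{5}$$

A ring is *pure* if all its $z_i$ are 0 or 1, and *mixed* if none is. Write the vector field (4) as $\sum_iW_iX_i$, where
$$X_i=p_i\bar p_iz_{i-1}\,\partial_{p_i}+q_i\bar q_i\bar z_{i-1}\,\partial_{q_i}.$$
The matrix $J_{ij}=X_jW_i$, indexed by the positions on mixed rings, governs their linear stability.

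## 3. Analysis of learning equilibrium with the parity signal

All proofs are in the Supporting Information.

**Theorem 1.** *Consider any PD with the parity signal.*

*(a) At every stable fixed point, play is mutual cooperation, mutual defection, or strict alternation of CD and DC. In particular, $u=v$. The first two occur stably in every PD, and the third does whenever $T+S>2P$.*

*(b) Every Lyapunov stable fixed point also has one of these three forms, except possibly one with a mixed ring and $\det J=0$.*

The reason can be read from the two chains. Without a signal, one strategy steers both. In a submodular PD, raising cooperation in one chain lowers its value in the other, so each player's learning damps itself. With the parity signal, each chain has its own probabilities. The self-damping disappears, and the flow conserves a volume.

Conservation of volume alone would allow small permanent oscillations around an unequal state, like the cycles found in [4]. Part (b) shows that, when $J$ is invertible, such oscillations cannot keep all nearby trajectories close.

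## 4. Learning equilibrium with other signals

### 4.1 Randomized exploitation and odd clocks

**Theorem 2.** *Consider the clock of period $k$.*

*(a) If a stable fixed point has $0<z_i<1$ at some position, then $k$ is odd and the PD is submodular.*

*(b) For $k\ge2$, every stable exploitative state of the signal-free model, repeated in all phases, is linearly unstable.*

*(c) Let $k$ be odd, and fix $T>P>S$ with $T+S>2P$. For all sufficiently small $\kappa>0$, the PD with $R=T-P+S-\kappa$ has a $2k$-dimensional family of stable exploitative fixed points in the interior of the strategy space.*

Thus every nontrivial clock destabilizes the exploitative states of [2], but an odd clock can replace them with states that depend on the phase.

For $k\ge3$, the new states are not even local Nash equilibria. Suppose that player 1 changes $x_{t-1}$ by $\varepsilon$ and $x_t$ by $-\varepsilon$ in each period, keeping the other $x$'s unchanged. The first-order effect vanishes because $F=0$ at these states. The remaining gain is $\kappa b_t\varepsilon^2/k>0$. The state is stable only because the other player also learns.

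### 4.2 Deterministic exploitation and even clocks

**Theorem 3.** *(a) For $k=4$, no stable fixed point is exploitative if $R+2P<2T+S$. A stable exploitative fixed point exists if $R+2P>2T+S$.*

*(b) For even $k\ge6$, a stable exploitative fixed point exists if $(k-4)(T-P)>k(P-S)$.*

For the standard payoffs $(T,R,P,S)=(5,3,1,0)$, the even periods that exclude stable exploitation are therefore exactly 2 and 4. For $(7,6,5,0)$, period 4 fails.

In (b), one scheduled defection serves as a sign that all is well. An unexpected cooperation in its place sets off retaliation along the ring.

### 4.3 Random signals

**Theorem 4.** *Let the signal be other than a clock, and let $\mu$ be its smallest positive transition probability. A stable exploitative fixed point exists if*
$$\mu\min(R-S,\,T-P)>\max(T-R,\,P-S).$$

Submodularity is not needed here. For example, a fair coin permits stable exploitation in every donation game ($\kappa=0$) whose benefit exceeds twice its cost.

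Each existence condition in Theorems 2–4 is met by some PD. We obtain the classification.

**Corollary.** *A signal admits no stable exploitative fixed point in any PD if and only if it is the parity signal.*

## 5. Summary and discussion

The exploitation found in [2] relies on the players' inability to treat two interleaved chains of responses separately. One shared bit gives them this ability, and then every stable fixed point has equal payoffs. The symmetry between the players can still be broken, but only in who takes which turn.

The effect is not monotone in the amount of information. A clock of period six reveals the parity, yet it restores stable exploitation in the standard PD.

Our results concern fixed points. We have not shown that learning with the parity signal converges from every initial state, and nonconvergent trajectories might have unequal average payoffs. The singular case of Theorem 1(b) and the borderline $R+2P=2T+S$ remain open. Neither affects the Corollary.

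---

# Supporting Information

## S1. Analysis of the repeated game

Suppose first that all slopes have modulus below 1. Two copies of play driven by the same signal can be coupled to merge with probability bounded below in each round. Hence the stationary distribution is unique. Given the signal, the two chains use disjoint sets of independent random choices, so $u=\mathbb E\,U(x_t,y_t)$.

By (1), raising $x_t$ by $\varepsilon$ raises $y_{t+1}$ by $b_{t+1}\varepsilon$ and $x_{t+2}$ by $b_{t+1}a_{t+2}\varepsilon$. Adding the effects on the payoff gives (2). All series converge geometrically, so termwise differentiation and stationarity give (3).

For a clock, $\Delta=0$ would make the composite response around a ring the identity, giving many stationary distributions. Hence $\Delta>0$ throughout our domain, and (4) and (5) extend to it by continuity.

## S2. Analysis of fixed points

We write $\theta$ for the vector of all strategy coordinates, and $\operatorname{logit}p=\log(p/\bar p)$.

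**Lemma 1.** *A point $\theta^*$ is stable in either of the following cases.*

*(i) Every coordinate used with positive frequency either equals 1 and has positive gradient, or equals 0 and has negative gradient.*

*(ii) The signal is a clock, all rings are mixed, $W=0$, and all eigenvalues of $J$ have negative real part.*

*Proof.* In (i), let $d$ be the distance of the used coordinates from their values at $\theta^*$. Near $\theta^*$, it decays exponentially. When $d=0$, the payoffs do not depend on the other coordinates. Hence $|\dot\theta|=O(d)$.

In (ii), we have exactly $\dot W=J(\theta)W$. A quadratic Lyapunov function for $J(\theta^*)$ shows that $d=|W|$ decays exponentially near $\theta^*$. Again $|\dot\theta|=O(d)$.

In both cases, a trajectory that starts close enough has total length $O(d(0))$. ∎

The rest of this section concerns clocks.

**Lemma 2.** *At a Lyapunov stable fixed point, every ring is pure or mixed.*

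*(i) On a pure ring, $(2z_i-1)W_i\ge0$. If $n=2$, both $z_i$ are equal.*

*(ii) On a mixed ring, $W_i=F_i=0$ and $a_i>0$. Each player has a position on it with $a_i<1$.*

*Proof.* Suppose $W_i>0$ and $z_i<1$. Since $\bar z_i=z_{i-1}\bar p_i+\bar z_{i-1}\bar q_i$, one of $p_i,q_i$ is below 1 and is used with positive frequency. Its logit grows at least linearly along any interior trajectory that stays nearby, which is impossible. Likewise, $W_i<0$ forces $z_i=0$.

Thus $0<z_i<1$ implies $W_i=0$. Then $a_{i+1}\ne0$, since otherwise $W_i=-c(z_{i'})<0$. Hence $0<z_{i+1}<1$, and by induction the whole ring is mixed.

On a mixed ring, $W=0$ gives $F=0$, so $a_{i+1}=c(z_{i'})/B(z_{i'+1})>0$ and
$$(1-a_{i+1})B(z_{i'+1})=T+S-2P-\kappa(z_{i'}+z_{i'+1}).$$
The right side has the same sum over odd $i$ as over even $i$. The left sides are nonnegative, and not all vanish because $\Delta>0$. This proves (ii).

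Finally, if $n=2$, $z_i=1$ and $z_{i+1}=0$, then $a_{i+1}\le0$. So $\Delta W_i=F_i<0$, a contradiction. ∎

The next lemma adapts the volume argument of [9].

**Lemma 3.** *Let $k$ be even or $\kappa=0$. On every open face of the strategy cube, the flow preserves the measure with density $\Omega=\prod_{\rm rings}\Delta^2$ in logit coordinates. No stable fixed point has a mixed ring.*

*Proof.* Composing the other responses on the ring gives $z_{i-1}=E_0+E_1z_i$, with $E_0,E_1$ independent of $p_i,q_i$. Therefore
$$\Delta z_{i-1}=E_0+E_1q_i,\qquad \Delta\bar z_{i-1}=1-E_0-E_1p_i.$$
By (5), $\Delta W_i$ is also independent of $p_i,q_i$. This is where the hypothesis is used: the coefficients $B$ and $c$ in (5) are constant or depend only on the other ring. So $\Omega$ times the velocity of each logit is independent of that logit. Liouville's theorem gives the invariance.

Suppose that a stable point has a mixed ring, and work in the open face containing it. Forward orbits from a small neighborhood stay in a compact subset of the face. By Poincaré's theorem, almost all of them are recurrent. They also converge, so they are fixed. By continuity, the whole neighborhood is fixed.

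By Lemma 2, there are positions $i,j$ of different players on the ring with $0<a_i,a_j<1$. Each has a coordinate in $(0,1)$. Hence $W_i=0$ throughout a neighborhood in the face.

Now vary a free coordinate at $j$. This makes $F_{j-1}\ne0$ and leaves the other $F$'s on the ring zero. By (5), $\Delta W_i=a_{i+1}\cdots a_{j-1}F_{j-1}\ne0$, a contradiction. ∎

**Linearization.** Put
$$\alpha_i=p_i\bar p_iz_{i-1}-q_i\bar q_i\bar z_{i-1},\qquad m_i=p_i\bar p_iz_{i-1}^2+q_i\bar q_i\bar z_{i-1}^2 .$$
Then $\dot a_i=\alpha_iW_i$ and $\dot z_i-a_i\dot z_{i-1}=m_iW_i$. Thus
$$X_jz_{j+d}=a_{j+1}\cdots a_{j+d}\,m_j/\Delta\qquad(0\le d<n).\tag{6}$$
On a mixed ring, $m_j>0$ whenever $0<a_j<1$.

Define $(\Lambda w)_i=w_{i-1}-a_ia_{i+1}w_{i+1}$, so that $(\Lambda W)_i=F_{i-1}$. Differentiating at $W=0$ gives
$$\Lambda J=\operatorname{diag}\big(B(z_{i'})\alpha_i\big)-\kappa G,\qquad G_{ij}=X_jz_{i'-1}+a_iX_jz_{i'}.\tag{7}$$
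When all rings are mixed, the linearized flow on the face is $X\,dW$, whereas $J=dW\,X$. The two have the same nonzero eigenvalues.

**Proof of Theorem 2(a).** By Lemmas 2 and 3, $k$ is odd, $\kappa\ne0$, and the single ring is mixed. By (5), the entries of $\Lambda^{-1}$ are positive between positions of different players and zero otherwise. By (6), $G\ge0$, and its $j$th column is positive whenever $m_j>0$. Hence
$$\operatorname{tr}J=-\kappa\operatorname{tr}(\Lambda^{-1}G),\qquad \operatorname{tr}(\Lambda^{-1}G)>0.\tag{8}$$
If $\kappa<0$, some eigenvalue has positive real part, contradicting stability. ∎

**Proof of Theorem 2(b).** By Lemma 2 and part (a), applied with $k=1$, the state is mixed, $\kappa>0$, and its slopes $a,b$ lie in $(0,1)$. Let $m_1,m_2>0$ be the two players' values of $m$.

With a clock, $J$ commutes with the shift of phases. For $\omega^k=1$, it therefore preserves the two-dimensional space of vectors proportional to $\omega^t$ for each player. Apply $J$ to the vector equal to $\omega^t$ for player 1 and zero for player 2. We find
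$$\dot x_t=\frac{m_1\omega^t}{1-ab\omega^{-2}},\qquad \dot y_t=b\dot x_{t-1},\qquad \dot W_t=\frac{-\kappa b(\omega+\omega^{-1})\dot x_t}{1-ab\omega^2}.$$
Adding the corresponding term for player 2, the trace on this space is
$$-\frac{2\kappa(bm_1+am_2)\operatorname{Re}\omega}{|1-ab\omega^2|^2}.$$
For $k\ge2$, some $k$th root of unity has negative real part, and then this trace is positive. ∎

## S3. The parity signal

**Proof of Theorem 1(a).** By Lemmas 2 and 3, each ring is entirely C or entirely D. This leaves the three stated forms of play.

For existence, use Lemma 1(i) and $\Delta W_i=F_i$. Give a D ring slopes 0. Give a C ring slopes in $(c(z)/B(z),1)$, where $z$ is the value on the other ring. This interval is nonempty for $z=1$ because $2R>T+S$, and for $z=0$ if $T+S>2P$. ∎

**Proof of Theorem 1(b).** By Lemma 2, it suffices to exclude a Lyapunov stable point $\theta^*$ with a mixed ring and $\det J\ne0$. We construct a function that increases along trajectories, in the manner of Chetaev [12].

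If one ring is pure, hold its coordinates fixed. This defines an invariant set, on which the volume calculation of Lemma 3 still applies. Below, indices range over the mixed rings, whose coordinates we take in $(0,1)$. Then $\dot W=JW$. By Lemma 2, all $m_i>0$ at $\theta^*$.

For $i,j$ on different rings, (5) and (6) give, at $\theta^*$,
$$X_j(m_iW_i)=-\frac{\kappa m_im_j}{\Delta\Delta'}\times\begin{cases}1+a_{i+1}a_{j+1},&j=i',\\ a_{i+1}+a_{j+1},&j=i'+1,\end{cases}$$
where $\Delta'$ belongs to the other ring. This expression is symmetric in $i,j$.

Put
$$w_i=m_iW_i+\ell_i(z_{i-1}-z_{i-1}^*),\qquad H_{ij}=X_jw_i(\theta^*).$$
The constant $\ell_i$ adds $\ell_im_{i-1}/\Delta$ to $H_{i,i-1}$ and changes no other off-diagonal entry. We can therefore choose $\ell_i\ge0$ that make $H$ symmetric.

Next define
$$\zeta=J(\theta)^{-1}W,\qquad Q_i=\bar z_{i-1}^*\operatorname{logit}p_i-z_{i-1}^*\operatorname{logit}q_i.$$
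These satisfy $\dot\zeta=W+O(|W|^2)$ and $\dot Q_i=(z_{i-1}-z_{i-1}^*)W_i$. Consider
$$L=w\cdot\zeta-\tfrac12\,\zeta\cdot H\zeta-\sum_i\ell_iQ_i.$$
As $\theta\to\theta^*$, we have $w\to0$ and $\dot w=HW+o(|W|)$. Since $H$ is symmetric, the terms containing $H$ cancel:
$$\dot L=\sum_im_iW_i^2+o(|W|^2)\ge\varepsilon|W|^2$$
on a small closed neighborhood of $\theta^*$, for some $\varepsilon>0$.

Because $a_i^*>0$, we have $p_i^*>0$ and $q_i^*<1$. So $Q_i$ is bounded below on this neighborhood, and $L$ is bounded above. Every trajectory that remains there has $\int|W|^2dt<\infty$. Its logits are then bounded, since
$$\frac{d}{dt}\big(\operatorname{logit}p_i-z_{i-1}\zeta_i\big)=O(|W|^2),$$
and similarly for $q_i$.

By Lyapunov stability, an open set of trajectories remains in the neighborhood. Hence, for some $N$, the points whose forward orbits remain there with all logits in $[-N,N]$ form a forward-invariant set of finite positive measure. Almost all of them are recurrent, so they have $W=0$ by the inequality for $\dot L$. But $\{W=0\}$ is a null set near $\theta^*$, because $J$ is invertible. ∎

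## S4. Construction for odd clocks

Let $r=(P-S)/(T-P)\in(0,1)$ and $n=2k$. For small $\kappa$, the payoffs in Theorem 2(c) form a PD.

### Reduction to a matrix problem

For $z$ near $(\frac12,\dots,\frac12)$, the formulas
$$a_i=\frac{c(z_{i'-1})}{B(z_{i'})},\qquad q_i=z_i-a_iz_{i-1},\qquad p_i=q_i+a_i$$
define an interior fixed point with $W=0$. At $\kappa=0$ and $z_i\equiv\frac12$, we have $a_i=r$, $\alpha_i=0$ and $m_i=m:=(1-r^2)/8$. The derivative of $\alpha$ with respect to $z$ there is
$$d\alpha_i=\tfrac12(1+r^2)\,dz_{i-1}-r\,dz_i .$$
It is invertible because $1+r^2>2r$.

Fix any $\beta\in\mathbb R^n$. The implicit function theorem gives $z(\kappa)$ with $B(z_{i'})\alpha_i=\kappa m\beta_i$. By (6) and (7),
$$\frac{J}{\kappa m}\longrightarrow\Lambda^{-1}(\operatorname{diag}\beta-\Gamma)\qquad(\kappa\to0).\tag{9}$$
From now on, $(\Lambda w)_i=w_{i-1}-r^2w_{i+1}$ and $\Gamma_{ij}=g(k+i-j)$. The function $g$ is $n$-periodic, with $g(0)>0$ and
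$$g(d)=g_*r^d\quad(0<d<n),\qquad g_*=\frac{r+r^{-1}}{1-r^n}.$$

**Lemma 4.** *For some real $\beta$, all roots of $\det M(\lambda)$ have negative real part, where $M(\lambda)=\lambda\Lambda+\Gamma-\operatorname{diag}\beta$.*

Given this lemma, (9) and Lemma 1(ii) make $z(\kappa)$ stable for small $\kappa>0$. All nearby $z$ are then stable too. They are exploitative off the hyperplane $\sum_i(-1)^iz_i=0$. This proves Theorem 2(c).

### Proof of Lemma 4

We stabilize nested principal minors on separated scales, an idea that goes back to Fisher and Fuller [13]. Here the roots must be added in pairs.

For $0\le j\le k$, let $\chi_j(\lambda)$ be the principal minor of $M$ on all odd indices together with $2,4,\dots,2j$. Let $\tau_j$ be the sum of its roots. We will choose the odd-indexed $\beta$'s so that the following holds.

> $(\ast)$ Each $\chi_j$ has degree exactly $2j$. Its coefficients of $\lambda^{2j}$ and $\lambda^{2j-1}$ do not depend on the even-indexed $\beta$'s. Moreover, $0=\tau_0>\tau_1>\dots>\tau_k$.

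**Step 1: $(\ast)$ suffices.** Choose $\beta_2,\beta_4,\dots$ in turn. Suppose that all roots of $\chi_{j-1}$ lie in the open left half-plane. We have
$$\chi_j=\chi_j|_{\beta_{2j}=0}-\beta_{2j}\chi_{j-1}.$$
As $|\beta_{2j}|\to\infty$, all but two roots of $\chi_j$ tend to those of $\chi_{j-1}$. The sum of the other two tends to $\tau_j-\tau_{j-1}<0$. Since $\chi_{j-1}(0)\ne0$, their product tends to $+\infty$ for one sign of $\beta_{2j}$. They are roots of a real quadratic, so they too eventually lie in the left half-plane. The induction ends with $\chi_k=\det M$.

The polynomial $\chi_k$ always has degree $2k$. As in (8), $\tau_k=-\operatorname{tr}(\Lambda^{-1}\Gamma)<0$ for every $\beta$. For $k=1$, any $\beta_1\ne\Gamma_{11}$ therefore gives $(\ast)$. Assume $k\ge3$.

**Step 2: intervals of even length.** Restrict $\Lambda$ to the indices $[1,2l]$, where $l<k$. Its determinant is $r^{2l}$. For odd $i$ and even $j=i+d>i$, its inverse has entries $r^{d-1}$ at $(i,j)$ and $-r^{-d-1}$ at $(j,i)$. All other entries vanish.

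Consequently, on any interval of length $2l$,
$$\det(\lambda\Lambda+\Gamma)=r^{2l}\big(\lambda^{2l}-\phi_l\lambda^{2l-1}+\cdots\big),$$
where $\phi_l$ is the sum over these pairs $(i,j)$ of
$$r^{-d-1}g(k-d)-r^{d-1}g(k+d)=\begin{cases}g_*r^{k-1}(r^{-2d}-r^{2d}),&d<k,\\ g(0)(r^{-k-1}-r^{k-1}),&d=k,\\ g_*r^{k-1}(r^{2k-2d}-r^{2d-2k}),&d>k.\end{cases}$$
Every term is positive. Hence $\phi_0=0$, $\phi_1>0$, and $\phi_j>\phi_{j-1}+\phi_1$ for $2\le j<k$.

**Step 3: target values.** Fix $\sigma_1\in(\tau_k,0)$, $\gamma_0=-1$ and $\gamma_1=1$. For $2\le j<k$, write
$$A_j=\sum_{l=0}^j\gamma_l,\qquad N_j=\sum_{l=1}^{j-1}\gamma_l(\phi_j-\phi_l-\phi_{j-l}),\qquad \sigma_j=\phi_j-\frac{N_j}{A_j}.$$
We choose nonzero $\gamma_j$ successively so that $A_j\ne0$ and $\tau_k<\sigma_j<\sigma_{j-1}$.

If $N_j\ne0$, a nonempty open set of $\gamma_j$ achieves this. By Step 2, $N_2\ne0$. When $j+1<k$, the coefficient of $\gamma_j$ in $N_{j+1}$ is nonzero, so we can also keep $N_{j+1}\ne0$.

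**Step 4: the minors with $2\le j<k$.** Take $\beta_{2l+1}=K\gamma_l+O(1)$ with $K\to\infty$. Then $\chi_0\ne0$ for large $K$.

For $1\le j<k$, the rows and columns $2j+3,\dots,2k-1$ of the minor $\chi_j$ contain no $\lambda$. Eliminate them by a Schur complement. Up to a nonzero constant, this leaves
$$\det(\lambda\Lambda+\tilde\Gamma-\operatorname{diag}\beta)\quad\text{on }[1,2j+1].\tag{10}$$
Here $\tilde\Gamma=\Gamma+O(1/K)$ depends only on the eliminated $\beta$'s.

Expand (10) in the remaining $\beta$'s. Each factor $-\beta_i$ deletes the index $i$. The degree in $\lambda$ of what remains is at most the rank of its part of $\Lambda$, and $\Lambda$ is singular on every interval of odd length. Deleting one even index, or at least two indices, therefore leaves degree at most $2j-2$. This proves the independence required in $(\ast)$.

Deleting only the index $2l+1$ leaves intervals of lengths $2l$ and $2j-2l$. Deleting nothing gives degree at most $2j$, with bounded coefficients. For $j\ge2$, Step 2 shows that (10) equals
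$$-r^{2j}\big[(KA_j+O(1))\lambda^{2j}-(KA_j\sigma_j+O(1))\lambda^{2j-1}+\cdots\big].$$
So the degree is $2j$ for large $K$, and $\tau_j\to\sigma_j$.

**Step 5: the minor with $j=1$.** The same expansion writes (10) as
$$-r^2\big[(\beta_1+\beta_3-\eta)\lambda^2-(\phi'\beta_1+\phi''\beta_3-\eta')\lambda+\cdots\big].$$
Here $\phi',\phi''=\phi_1+O(1/K)$ and $\eta,\eta'=O(1)$ are rational functions of $\beta_5,\beta_7,\dots$. Thus
$$\tau_1=\phi'+\frac{\nu}{\beta_1+\beta_3-\eta},\qquad \nu=(\phi''-\phi')\beta_3+\phi'\eta-\eta'=O(1).$$

The rational function $\nu$ is not identically zero. To see this, fix $\beta_3$ and send $\beta_5,\beta_7,\dots$ to infinity, so that $\tilde\Gamma\to\Gamma$. On $[1,3]$, the matrix $\Gamma_{ij}=g_*r^{k+i-j}$ is positive and has rank one, while $\operatorname{adj}\Lambda=(r^2,0,1)^{\mathsf T}(1,0,r^2)$. Hence $\det(\lambda\Lambda+\Gamma)$ is a positive multiple of $\lambda^2$. In the limit, $\eta>0$, $\eta'=0$ and $\nu=\phi_1\eta\ne0$.

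For each large $K$, choose $\beta_{2l+1}$ within distance 1 of $K\gamma_l$ for $l\ge1$, with $\nu\ne0$. Then set
$$\beta_1=-\beta_3+\eta+\frac{\nu}{\sigma_1-\phi'}=-K+O(1).$$
This is consistent with Step 4. It gives $\deg\chi_1=2$ and $\tau_1=\sigma_1$. So $(\ast)$ holds for large $K$. ∎

## S5. Analysis of deterministic exploitation

On a pure ring, $a_i\ge0$ if $z_i=z_{i-1}$, and $a_i\le0$ otherwise. Conversely, any pure pattern and any slopes in $(-1,1)$ with these signs determine valid strategies.

### Proof of Theorem 3(a)

Write $c_i=c(z_{i'})$ and $B_i=B(z_{i'})$. Suppose that $R+2P<2T+S$, and take a stable point. Both rings are pure.

Number a nonconstant ring so that $z_1=1$ and $z_2=0$. By Lemma 2,
$$0\le\Delta W_1=-c_1+a_2\big[B_2+a_3(a_4B_4-c_3)\big].$$
Since $-1\le a_2\le0$, this requires
$$a_3(c_3-a_4B_4)\ge B_2+c_1.\tag{11}$$
There are four patterns $z_1z_2z_3z_4$.

- **1010.** The left side of (11) is nonpositive, which is impossible.
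- **1000.** Eq. (11) gives $c_3\ge B_2+c_1$. For $\kappa\ge0$, this implies $T-R>R-S$. For $\kappa<0$, it implies $P-S\ge(T-P)+(T-R)$. Both are excluded.
- **1001.** Each player cooperates once on this ring.
- **1011.** Eq. (11) gives $B_4-c_3\ge B_2+c_1$, that is, $c_2\ge c_1+c_3+c_4$. The costs take at most two values, so $z_{1'}=z_{3'}=z_{4'}\ne z_{2'}$. The other ring cannot read 0100, which is a rotation of 1000. Hence it reads 1011, and the players act alike in every round.

If neither ring has the last pattern, the players cooperate equally often on each ring. In all cases, $u=v$.

Now suppose $R+2P>2T+S$, which means $c(0)>B(0)+c(1)$. Take the following rings, aligned by phase. The last column is computed from (5).

| Pattern | Slopes | Limit of $(\Delta W_i)$ as $\rho\uparrow1$ |
|---|---|---|
| 1000 | $\rho(-1,-1,1,0)$ | $\big(c(0)-B(0)-c(1),\ B(0)-c(0),\ -c(0),\ -2c(0)\big)$ |
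| 1001 | $\rho(1,-1,1,-1)$ | $\big(c(0)-c(1)\big)\,(1,-1,-1,1)$ |

The signs agree strictly with the patterns, so Lemma 1(i) applies for $\rho$ near 1. One player cooperates twice per period and the other once. ∎

### Proof of Theorem 3(b)

Let one ring be entirely D with slopes 0, so that $W_i<0$ on it. Let the other have exactly one D. On the latter, put $\epsilon_i=2z_i-1$ and $a_i=\rho\,\epsilon_{i-1}\epsilon_i$. As $\rho\uparrow1$, Eq. (5) gives
$$\epsilon_i\Delta W_i\to B(0)\sum_{j-i\text{ odd}}\epsilon_j-c(0)\sum_{j-i\text{ even}}\epsilon_j\ \ge\ (T-P)\Big(\frac k2-2\Big)-(P-S)\frac k2>0 .$$
Lemma 1(i) applies. The number of cooperations per period is the odd number $k-1$, so $u\ne v$. ∎

### Proof of Theorem 4

Form a directed graph on the pairs (signal value, player), with an edge $(s,j)\to(s',3-j)$ for each possible transition $s\to s'$. The corresponding Markov chain has a stationary distribution of full support. The graph is therefore a disjoint union of strongly connected components.

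Since the signal is not a clock, some vertex has two successors. Take a shortest cycle in its component. This cycle does not cover the component, since otherwise the extra edge would give a shorter one. So some vertex outside the cycle has an edge into it.

Let $Z$ be the vertex set of the cycle, with or without this extra vertex. In both cases, every vertex of $Z$ has a successor in $Z$. Adding the vertex changes
$$\Pr[(s_t,1)\in Z]-\Pr[(s_t,2)\in Z],$$
so we may choose $Z$ to make this difference nonzero.

On the transition $s\to s'$, let player $j$ respond to C and D with the probabilities
$$\begin{cases}(0,0),&(s',j)\notin Z,\\ (1,1),&(s',j)\in Z,\ (s,3-j)\notin Z,\\ (1,1-\rho),&(s',j)\in Z,\ (s,3-j)\in Z.\end{cases}$$
Choose $\rho\in(0,1)$ with $\rho\mu\min B>\max c$. In stationary play, player $j$ cooperates exactly when $(s_t,j)\in Z$. Thus $u\ne v$.

If $(s_t,1)\notin Z$, then $b_{t+1}=0$ and $W_t<0$. If $(s_t,1)\in Z$, expand (2) as
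$$W_t=\sum_{l\ge0}b_{t+1}a_{t+2}\cdots a_{t+2l}\,F_{t+2l}.$$
Each weight is nonnegative and is determined by the signal up to time $t+2l$. It vanishes unless $(s_{t+2l},1)\in Z$. In that event, the conditional mean of $F_{t+2l}$ is at least $\rho\mu\min B-\max c>0$. The first weight is 1, so $\mathbb E[W_t\mid e_t]>0$.

The same holds for player 2. Since $e_t$ determines the previous actions in stationary play, (3) shows that Lemma 1(i) applies. ∎
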